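# Optimal Error Tolerances for Inexact Gradient Methods in High-Dimensional Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradients obtained from simulations can often be computed to a chosen tolerance, at a cost that grows as the tolerance shrinks. This study determines how accurate they have to be. The objective is convex and $L$-smooth, has a minimizer within a known distance $R$, and is accessed only through gradients with adversarial errors. Suppose that the tolerances $\delta_1\le\delta_2\le\cdots$ may be spent in any order. In sufficiently high dimension, the best objective gap that a randomized method can guarantee with probability $3/4$ is, up to absolute constants,

$$\inf_{n\ge0}\Bigg\{\frac{LR^2}{(n+1)^2}+R\Big(\sum_{j=1}^n\frac{\delta_j^2}{j^2}\Big)^{1/2}\Bigg\}.$$

A deterministic multilevel method attains the $n$-th of these bounds up to a factor $n^{o(1)}$. If a gradient of tolerance $\delta$ costs $\delta^{-\gamma}$, with $\gamma>0$, $L$ and $R$ fixed, the optimal dimension-free cost of reaching a gap $\epsilon$ is $\epsilon^{-\max\{\gamma,\,1/2+3\gamma/4\}+o(1)}$, with or without randomization. For methods whose tolerances never increase, it is of order $\epsilon^{-1/2-\gamma}$.

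**KEYWORDS.** Inexact Gradient Method. Smooth Convex Optimization. Oracle Complexity.

**Paper topics** (Nonlinear Optimization, Continuous Optimization)

## 1. Introduction

In many optimization problems, the accuracy of the gradient is chosen by the user. When the objective depends on a partial differential equation, for instance, a finer mesh or a tighter adjoint solve gives a better gradient at a higher price [Berahas et al., 2026; Macedo and Bueno, 2026]. Macedo and Bueno [2025] observe that this freedom can be used to save computation. They prove that the inexact gradient method (IGM) with a suitable constant or variable step size drives the gradient to zero when the tolerances are quadratically summable. Such a theorem shows that certain tolerances suffice for one method. It leaves open which tolerances are needed by the best method, and how much computation can be saved.

For convex problems, the effect of errors on acceleration was studied by d'Aspremont [2008], Schmidt et al. [2011], and Devolder et al. [2014]. The resulting bounds are at least linear in the gradient errors. To certify a gap $\epsilon$ from them, one needs order $\sqrt{LR^2/\epsilon}$ gradients with error $O(\epsilon/R)$. Machart et al. [2012] and Van Dessel and Glineur [2024] optimized the tolerances within the error bounds of given algorithms. Weissmann et al. [2022] analyzed coarse-to-fine schedules for linearly convergent iterations.

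A second line of work removes bias by randomization. The multilevel estimators of Giles [2008] and Rhee and Glynn [2015] combine many coarse evaluations with a few fine ones. Beatson and Adams [2019] and Hu et al. [2021] used them in stochastic gradient methods. Their savings depend on choosing at random where the fine evaluations are made.

This study determines what an arbitrary collection of tolerances can achieve for smooth convex functions, when only gradients are available and the method chooses the order of the tolerances. The upper bounds hold in every dimension, and the lower bounds hold in sufficiently high dimension. There are three main findings.

1. The formula in the abstract is the optimal guarantee, up to absolute constants (Theorems 4.1 and 4.6). The relevant quantity is a quadratic sum in which each tolerance is divided by its rank.
2. A deterministic method attains this guarantee up to a subpolynomial factor, although the adversary knows in advance which gradients will be accurate (Theorems 4.2 and 4.3). This is impossible without a bound on the smoothness constant (Theorem 4.8).
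3. The savings require tolerances that are relaxed after having been tightened. Every method with non-increasing tolerances, even a randomized one, needs the classical number of accurate gradients (Theorem 4.7).

The randomized upper bound combines known ideas, namely the estimators above and stochastic acceleration [Lan, 2012]. To the best of the author's knowledge, the matching lower bound, the deterministic method, and the two impossibility results are new. The deterministic method nests two known devices. One is the accelerated proximal extragradient scheme of Monteiro and Svaiter [2013], a variant of which was used by Kovalev et al. [2022] to skip expensive gradients. The other is recursive regularization [Allen-Zhu, 2018; Lan et al., 2023]. The lower bounds build on the hard functions of Nemirovski and Yudin [1983], smoothed and randomized as in Guzmán and Nemirovski [2015] and Diakonikolas and Guzmán [2020].

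Section 2 fixes the model and recalls basic facts. Section 3 describes the deterministic method, and Section 4 proves the upper and lower bounds. Section 5 derives the optimal computational cost. Section 6 lists what remains open.

## 2. Mathematical Preliminaries

The norm is Euclidean, and $L,R>0$ are known. Let $\mathcal C$ be the class of convex functions $F:\mathbb R^m\to\mathbb R$ that are $L$-smooth (have an $L$-Lipschitz gradient) and have a minimizer $z_\star$ with $\|z_\star\|\le R$. The *gap* of $z$ is $F(z)-F(z_\star)$. For a target $\epsilon>0$, write $\kappa=LR^2/\epsilon$.

**Definition (Oracle and Accuracy).** A *call* consists of a point $z$ and a finite tolerance $\delta\ge0$. The oracle returns a vector $\overline\nabla F(z)$ with

$$\|\overline\nabla F(z)-\nabla F(z)\|\le\delta. \tag{1}$$

The error may depend on the whole history, but not on future random choices. A *method* makes finitely many calls, chosen adaptively and possibly at random, and outputs a point. It has *accuracy* $\epsilon$ if, for every $F\in\mathcal C$ and every oracle satisfying (1), the gap of its output is at most $\epsilon$ with probability at least $3/4$.

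**Definition (Tolerance List and Work).** A *tolerance list* is a non-decreasing sequence $(\delta_j)_{j\ge1}$ in $[0,\infty]$. A method *respects* the list if, in every run, its $j$-th smallest tolerance is at least $\delta_j$. In particular, $\delta_{N+1}=\infty$ limits the method to $N$ calls. Set

$$Q_n=\Big(\sum_{j=1}^n\frac{\delta_j^2}{j^2}\Big)^{1/2},\qquad E_n=\frac{LR^2}{(n+1)^2}+RQ_n,\qquad E=\inf_{n\ge0}E_n.$$

Given $\gamma>0$, the *work* of a run is the sum of $\delta^{-\gamma}$ over its calls.

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute, except that they may depend on $\gamma$ in bounds on work. Comparison with an integral gives, for integers $a\ge1$,

$$\sum_{j=a+1}^{2a}\frac1{j^2}\le\frac1{2a}\le\sum_{j=a}^{2a-1}\frac1{j^2}. \tag{2}$$

For $\mu>0$, let $\mathcal S_\mu$ be the class of functions $f$ such that $f-\frac\mu2\|\cdot\|^2$ is convex and $L$-smooth. It contains all $\mu$-strongly convex $L$-smooth functions. Adding $\frac\lambda2\|\cdot-y\|^2$ maps $\mathcal S_\mu$ into $\mathcal S_{\mu+\lambda}$. Since the added term is known, one call for the new function requires one call for $f$, with the same tolerance. A minimizer of $f$ is denoted by $x_f$.

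**Lemma 2.1 (Regularization).**

(a) *If $f$ is convex and differentiable with a minimizer $x_f$, $\lambda>0$, and $p$ minimizes $f+\frac\lambda2\|\cdot-y\|^2$, then $\|p-y\|$ and $\|p-x_f\|$ are at most $\|y-x_f\|$.*

(b) *If $f\in\mathcal S_\mu$, then*

$$f(x)-f(x_f)\ge\tfrac\mu2\|x-x_f\|^2,\qquad \mu\|x-x_f\|\le\|\nabla f(x)\|\le(L+\mu)\|x-x_f\|.$$

(c) *If $f\in\mathcal S_\mu$ and $\mu\ge L$, then $x\mapsto x-\nabla f(x)/(2\mu)$ is $\frac12$-Lipschitz.*

*Proof.* Since $\nabla f(p)=\lambda(y-p)$, convexity gives $(y-p)^T(p-x_f)\ge0$. Expanding $\|y-x_f\|^2$ proves (a). Part (b) is standard [Beck, 2017]. The map in (c) is $\frac12(x-\nabla h(x)/\mu)$ with $h$ convex and $L$-smooth, and a gradient step for $h$ with step size at most $1/L$ is nonexpansive. □

The lower bounds use the Moreau envelope $M_\rho p(x)=\min_u\{p(u)+\|u-x\|^2/(2\rho)\}$.

**Lemma 2.2 (Local Smoothing).** *Let $p$ be convex and $G$-Lipschitz.*

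(a) *$M_\rho p$ is convex, $G$-Lipschitz, and $(1/\rho)$-smooth. It has the same infimum and minimizers as $p$, and $M_\rho p\ge p-\rho G^2/2$.*

(b) *If two such functions agree on the closed ball of radius $\rho G$ around $x$, their envelopes have the same gradient at $x$.*

(c) *Adding an affine function of slope $a$ to $p$ changes $\nabla M_\rho p(x)$ by at most $2\|a\|$.*

*Proof.* Part (a) is standard, as is the formula $\nabla M_\rho p(x)=(x-u)/\rho$, where $u$ attains the minimum [Beck, 2017]. Hence $\|u-x\|\le\rho G$, which gives (b). In (c), the new gradient is $a+\nabla M_\rho p(x-\rho a)$, and (a) applies. □

## 3. Multilevel Inexact Gradient Method (MIGM)

Let $f$ be convex and differentiable. Let $B$ be the closed ball of radius $D$ around $x_0=v_0$, and assume that $x_f\in B$. Fix $\lambda>0$ and put $A_k=k(k+1)/2$. For $k=1,\dots,T$, consider the iteration

$$y_k=\frac{A_{k-1}x_{k-1}+kv_{k-1}}{A_k},\qquad v_k=\Pi_B\Big(v_{k-1}-\frac{k}{4\lambda}g_k\Big). \tag{3}$$

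Here $\Pi_B$ is the projection onto $B$, $g_k=\nabla f(x_k)+e_k$, and $x_k$ is any point satisfying

$$\|\nabla f(x_k)+\lambda(x_k-y_k)\|^2\le\lambda^2\|x_k-y_k\|^2+\omega^2. \tag{4}$$

The next lemma separates the two errors. The error $e_k$ enters linearly, while $\omega$ enters only through its square, as the error does in the descent lemma of the IGM.

**Lemma 3.1 (Inexact Acceleration Lemma).** *Under (3) and (4),*

$$f(x_T)-f(x_f)\le\frac{4\lambda D^2}{T^2}+\frac1{2\lambda}\sum_{k=1}^T\big(\omega^2+\|e_k\|^2\big)-\sum_{k=1}^T\frac{k}{A_T}\,e_k^T(v_{k-1}-x_f). \tag{5}$$

*Proof.* Write $h_k=\nabla f(x_k)$ and $\Delta_k=f(x_k)-f(x_f)$. By convexity,

$$\begin{aligned}A_k\Delta_k-A_{k-1}\Delta_{k-1}&\le h_k^T\big[A_{k-1}(x_k-x_{k-1})+k(x_k-x_f)\big]\\&=A_kh_k^T(x_k-y_k)+kh_k^T(v_{k-1}-x_f).\end{aligned}$$

Expanding (4) gives $2\lambda h_k^T(x_k-y_k)\le\omega^2-\|h_k\|^2$. Since the projection is nonexpansive,

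$$kg_k^T(v_{k-1}-x_f)\le2\lambda\big(\|v_{k-1}-x_f\|^2-\|v_k-x_f\|^2\big)+\frac{k^2}{8\lambda}\|g_k\|^2.$$

The last term is at most $\frac{A_k}{2\lambda}(\|h_k\|^2+\|e_k\|^2)$. When these inequalities are combined, the terms in $\|h_k\|^2$ cancel. Summing over $k$ and using $A_k\le A_T$ and $A_T\ge T^2/2$ yields (5). □

In the last sum of (5), the weights $k/A_T$ add up to one and $\|v_{k-1}-x_f\|\le2D$. If $f$ is $L$-smooth and $\lambda\ge2L$, one IGM step with tolerance $\delta$,

$$x_k=y_k-\overline\nabla f(y_k)/\lambda, \tag{6}$$

satisfies (4) with $\omega^2=2\delta^2$. Indeed, the left-hand side of (4) is then at most $(L\|x_k-y_k\|+\delta)^2$.

The MIGM instead obtains (4) by calling itself with coarser tolerances. It consists of two procedures for functions $f\in\mathcal S_\mu$. The first reduces the distance to the minimizer, and the second makes the gradient small.

**Procedure** $\mathrm{Contract}(f,\mu,x,D)$.

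1. If $\mu\ge L$, perform four IGM steps from $x$, with step size $1/(2\mu)$ and tolerance $\mu D/2$, and return the result.
2. Otherwise, take an integer $K\ge2$, to be specified in Section 4.2, and set
$$T=64K,\qquad\lambda=(K^2-1)\mu,\qquad\omega=\sqrt K\mu D/16.$$
3. Run (3) on the ball of radius $8D$ around $x_0=v_0=x$, with
$$x_k=\mathrm{Solve}\big(f+\tfrac\lambda2\|\cdot-y_k\|^2,\ K^2\mu,\ y_k,\ 20D,\ \omega\big).$$
Obtain $g_k$ from one call at $x_k$ with tolerance $\mu D/64$. Return $x_T$.

**Procedure** $\mathrm{Solve}(f,\mu,x,D,\tau)$.

1. Set $\mu_s=2^s\mu$ and $D_s=\tau/(8\mu_s(s+1)^2)$. Let $S$ and $I$ be the least non-negative integers with $\mu_S\ge L$ and $8^ID_0\ge D$.
2. For $i=I-1,\dots,0$, replace $x$ by $\mathrm{Contract}(f,\mu,x,8^iD_0)$. Set $u_0=x$ and $f_0=f$.
3. For $s=1,\dots,S$, set
$$f_s=f_{s-1}+\tfrac{\mu_{s-1}}2\|\cdot-u_{s-1}\|^2,\qquad u_s=\mathrm{Contract}(f_s,\mu_s,u_{s-1},D_s).$$
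4. Return $u_S$.

Up to constant and logarithmic factors, each level of the recursion multiplies the number of calls by $K$ and the tolerance by $\sqrt K$, and divides $L/\mu$ by at least $K^2$. The tolerances do not depend on the answers of the oracle. They alternate between coarse and fine, as the meshes do in a multigrid cycle.

**Lemma 3.2 (Correctness).** *Let $f\in\mathcal S_\mu$.*

(a) *If $\|x-x_f\|\le8D$, then Contract returns a point within distance $D$ of $x_f$.*

(b) *If $\|x-x_f\|\le D$, then Solve returns a point $u$ with $\|\nabla f(u)\|\le\tau$.*

*Proof.* Use induction on the least $j\ge0$ with $4^j\mu\ge L$. Part (a) uses (b) only for smaller $j$, and (b) uses (a) for the same or smaller $j$. This also proves termination.

(a) If $\mu\ge L$, Lemma 2.1(c) shows that one step turns a distance $r$ into at most $r/2+D/4$. After four steps, the distance is at most $8D/16+D/2=D$.

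Let $\mu<L$. It is first shown, by induction on $k$, that $\|x_k-x_f\|\le16D+4Dk/T$. This holds for $k=0$. Since $\|v_{k-1}-x_f\|\le16D$, the bound for $k-1$ gives

$$\|y_k-x_f\|\le16D+4D(k-1)/T\le20D.$$

Let $p_k$ minimize $f+\frac\lambda2\|\cdot-y_k\|^2$. Lemma 2.1(a) gives $\|y_k-p_k\|\le20D$, so the call to Solve is valid. Therefore (4) holds, and

$$\|x_k-p_k\|\le\omega/(K^2\mu)\le4D/T.$$

Together with $\|p_k-x_f\|\le\|y_k-x_f\|$, this proves the bound for $k$.

Now apply (5) with radius $8D$. Since $T/(2\lambda)\le43/(K\mu)$ and $K\ge2$,

$$f(x_T)-f(x_f)\le\mu D^2\Big(\frac1{16}+\frac{43}{256}+\frac{43}{8192}+\frac14\Big)<\frac{\mu D^2}2.$$

Lemma 2.1(b) gives $\|x_T-x_f\|\le D$.

(b) By (a), $\|u_0-x_{f_0}\|\le D_0$. Note that $2D_s\le D_{s-1}\le8D_s$. If $u_{s-1}$ is within $D_{s-1}$ of $x_{f_{s-1}}$, then by Lemma 2.1(a) it is within $D_{s-1}\le8D_s$ of $x_{f_s}$. Hence $\|u_s-x_{f_s}\|\le D_s$ and $\|u_s-u_{s-1}\|\le2D_{s-1}$. It follows that $\|u_S-u_s\|\le4D_s$ for every $s$. Since $L+\mu_S\le2\mu_S$,

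$$\|\nabla f(u_S)\|\le\|\nabla f_S(u_S)\|+\sum_{s<S}\mu_s\|u_S-u_s\|\le4\sum_{s=0}^S\mu_sD_s\le\frac\tau2\sum_{s\ge0}\frac1{(s+1)^2}\le\tau.\qquad\square$$

## 4. Convergence Analysis

This section first proves the upper bounds, with and without randomization. It then proves lower bounds for three classes of methods: arbitrary, with non-increasing tolerances, and deterministic.

### 4.1. Randomized Tolerances

With random choices, a single loop of (3) is enough.

**Theorem 4.1 (Randomized Upper Bound).** *For every tolerance list and every $n\ge0$, there is a method that respects the list and has accuracy $CE_n$.*

*Proof.* Assume that $E_n<\infty$. If $n+1<32$, output the origin, whose gap is at most $LR^2/2$. Otherwise, let $J$ be the largest integer with $2^{J+5}\le n+1$, and set

$$T=2^J,\qquad d_\ell=\delta_{2^{\ell+4}}\quad(0\le\ell\le J),\qquad\sigma^2=\sum_{\ell=0}^J2^{-\ell}d_\ell^2.$$

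Then $T>(n+1)/64$, and (2) gives $\sigma^2\le32Q_n^2$. A call of *level* $\ell$ uses the tolerance $d_\ell$.

Run (3) for $F$ from the origin, with $D=R$ and $\lambda=2L+T^2\sigma/R$. Compute $x_k$ by (6) with a call of level $J$. Since $d_J^2\le T\sigma^2$, (4) holds with $\omega^2=2T\sigma^2$.

To form $g_k$, make a call of level $J$ at $x_k$. After receiving an answer of level $\ell\ge1$, toss a fair coin to decide whether to stop or to make a call of level $\ell-1$ at $x_k$. Denote the answers by $\bar g_\ell$. Put $\pi_\ell=2^{J-\ell}$ if level $\ell$ is reached, and $\pi_\ell=0$ otherwise. Define

$$g_k=\pi_0\bar g_0+\sum_{\ell=1}^J(\pi_\ell-\pi_{\ell-1})\bar g_\ell.$$

Levels that are not reached have coefficient zero. The coefficients add up to one, so $e_k$ is the same combination of the errors $\bar g_\ell-\nabla F(x_k)$. Moreover, $\pi_\ell-\pi_{\ell-1}=\pm\pi_\ell$, with a fair sign drawn after $\bar g_\ell$ is received. The error terms for $\ell=J,\dots,1$ are therefore martingale differences. Since $\mathbb E\pi_0=1$ and $\mathbb E\pi_\ell^2=T2^{-\ell}$, conditionally on the history up to $x_k$,

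$$\|\mathbb Ee_k\|\le d_0\le\sigma,\qquad\mathbb E\|e_k\|^2\le2T\sigma^2.$$

By (5), the expected gap of $x_T$ is at most

$$\frac{4\lambda R^2}{T^2}+\frac{2T^2\sigma^2}{\lambda}+2R\sigma\le\frac{8LR^2}{T^2}+8R\sigma\le CE_n.$$

The gap exceeds five times this bound with probability at most $1/5$.

There are $2T$ calls of level $J$. The number of calls of level $\ell<J$ is binomial with mean $2^\ell$. By Chebyshev's inequality, the probability that some level $\ell$ receives more than $8\cdot2^\ell$ calls is at most $\sum_\ell2^{-\ell}/49<1/20$. Stop the method and output the origin just before this would happen. The success probability remains at least $3/4$.

When the calls are sorted by level, a call of level $\ell$ now has rank $j<2^{\ell+4}$. Its tolerance is $d_\ell\ge\delta_j$, so the list is respected. □

### 4.2. Deterministic Tolerances

For $\chi\ge1$, write $b=\log_2(4\chi)$, and set $\beta=\max\{0,(2-\gamma)/4\}$. With sufficiently large constants $C$, define

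$$\Lambda(\chi)=2^{C\sqrt{b\log_2b}},\qquad\Phi_\gamma(\chi)=\begin{cases}\chi^\beta b^C,&\gamma\ne2,\\ \Lambda(\chi),&\gamma=2.\end{cases}$$

The function $\Lambda$ is increasing, and $\Lambda(\chi)=\chi^{o(1)}$ as $\chi\to\infty$.

**Theorem 4.2 (Work of the MIGM).** *For every $\gamma>0$, the integers $K$ can be chosen so that the following statements hold.*

(a) *Let $f\in\mathcal S_\mu$, $\chi=L/\mu\ge1$, and $\|x-x_f\|\le D$. Then Solve finds a point $u$ with $\|\nabla f(u)\|\le\tau$ using work at most $\tau^{-\gamma}\Phi_\gamma(\chi)$.*

(b) *Let $F\in\mathcal C$ and $\kappa\ge1$. A deterministic method finds a point $\hat z$ with gap at most $\epsilon$ and $\|\nabla F(\hat z)\|\le\epsilon/(2R)$ using work at most $(R/\epsilon)^\gamma\Phi_\gamma(\kappa)$. For $\gamma=2$, it makes at most $\Lambda(\kappa)\sqrt\kappa$ calls.*

*Proof.* (a) Correctness follows from Lemma 3.2. Throughout one run, $K$ will be a fixed function of the current ratio $\xi=L/\mu$. The tolerances of Contract are then $\mu D$ times numbers that depend only on $\xi$. Its work thus has the form $(\mu D)^{-\gamma}H(\xi)$.

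In Solve, the work of Step 2 is a geometric sum with ratio $8^{-\gamma}$. The work of Solve is therefore at most $C\tau^{-\gamma}V(\xi)$, where

$$V(\xi)=\sum_{s=0}^{S}(s+1)^{2\gamma}H(2^{-s}\xi),\qquad S=\max\{0,\lceil\log_2\xi\rceil\}.$$

For $\xi\le1$, one has $H(\xi)=4\cdot2^\gamma$. For $\xi>1$, Contract makes $64K$ direct calls and invokes Solve $64K$ times with target $\sqrt K\mu D/16$. Hence, for a constant $C_1\ge4\cdot2^\gamma$ depending only on $\gamma$,

$$H(\xi)\le C_1K+C_1K^{1-\gamma/2}\,V(\xi/K^2). \tag{7}$$

*Case $\gamma<2$.* Take $K=\lceil2\xi^\beta\rceil$. Then

$$K^{1-\gamma/2}=K^{2\beta},\qquad \xi^{\gamma/2}/9\le\xi/K^2\le\xi^{\gamma/2}/4.$$

Let $h(u)$ be the supremum of $H(\xi)\xi^{-\beta}$ over $1/9\le\xi\le u$. For such $\xi$, all arguments of $H$ in $V(\xi)$ lie in $[1/9,u]$. Since $\sum_s(s+1)^{2\gamma}2^{-s\beta}$ converges, $V(\xi)\le C\xi^\beta h(u)$. Substitution in (7) gives

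$$h(u)\le C\big(1+h(u^{\gamma/2}/4)\big)\quad(u>1),\qquad h(1)\le C.$$

Starting from $\chi$, the map $u\mapsto u^{\gamma/2}/4$ reaches $[1/4,1]$ after $O(\log b)$ iterations. Thus $h(\chi)\le b^C$, and $V(\chi)\le\chi^\beta b^C$.

*Case $\gamma\ge2$.* Use the same $K$ throughout the recursion. Let $H_j$ be the supremum of $H(\xi)$ over $\xi\le\min\{\chi,K^{2j}\}$, and let $j_*=\lceil\log\chi/(2\log K)\rceil$. Since $S+1\le b$, (7) gives

$$H_0\le C_1,\qquad H_j\le C_1K+C_1K^{1-\gamma/2}b^{2\gamma+1}H_{j-1},\qquad V(\chi)\le b^{2\gamma+1}H_{j_*}.$$

If $\gamma>2$, take $K=\lceil(2C_1b^{2\gamma+1})^{2/(\gamma-2)}\rceil$. The coefficient of $H_{j-1}$ is then at most $1/2$, so $H_j\le2C_1K\le b^C$ for all $j$.

If $\gamma=2$, take $K=\lceil2^{\sqrt{b\log_2b}}\rceil$. Then $j_*\le1+\sqrt{b/\log_2b}$, and

$$H_{j_*}\le C_1K(2C_1b^5)^{j_*}\le2^{C\sqrt{b\log_2b}}.$$

This proves (a).

(b) Set $\mu=\epsilon/(6R^2)$ and $f=F+\frac\mu2\|\cdot\|^2$. By Lemma 2.1(a), $\|x_f\|\le R$ and $\|x_f-z_\star\|\le R$. Let $\hat z=\mathrm{Solve}(f,\mu,0,R,\mu R)$. Then $\|\hat z-x_f\|\le R$, so

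$$\|\nabla F(\hat z)\|\le\mu R+\mu\|\hat z\|\le3\mu R=\frac\epsilon{2R},\qquad F(\hat z)-F(z_\star)\le2R\,\|\nabla F(\hat z)\|\le\epsilon.$$

The work bound follows from (a) with $\chi=6\kappa$, after enlarging the constants.

It remains to count the calls for $\gamma=2$. The outermost Solve has $I=1$, and each nested one has $I=O(\log K)=O(b)$. Every Solve therefore invokes Contract $O(b)$ times. The number of calls is at most $Cb(CKb)^{j_*}$. Since $K^{j_*}\le K\sqrt\chi$, this is at most $\Lambda(\kappa)\sqrt\kappa$ when the constant in $\Lambda$ is large enough. □

The choice $\gamma=2$ is nearly optimal for every tolerance list.

**Theorem 4.3 (Deterministic Upper Bound).** *For every tolerance list and every $n\ge0$, there is a deterministic method that respects the list and has accuracy $4\Lambda^2E_n$, where $\Lambda=\Lambda((n+1)^2)=n^{o(1)}$.*

*Proof.* Assume that $E_n<\infty$, and let $\epsilon=4\Lambda^2E_n$. Then $\kappa\le(n+1)^2/(4\Lambda^2)$. If $\kappa<1$, output the origin. Otherwise, use Theorem 4.2(b) with $\gamma=2$.

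The method makes at most $\Lambda\sqrt\kappa\le(n+1)/2$ calls. If $\hat\delta_j$ is its $j$-th smallest tolerance, the work bound gives $j\hat\delta_j^{-2}\le\Lambda R^2/\epsilon^2$. Hence $\hat\delta_j\ge4\sqrt j\,Q_n$. Since $2j-1\le n$, (2) gives $Q_n^2\ge\delta_j^2/(2j)$. Thus $\hat\delta_j\ge\delta_j$. □

### 4.3. Lower Bound for Arbitrary Methods

The hard instance is a sum of independent blocks, each visible only below a certain tolerance. To define one block, let $w_1,\dots,w_n$ be orthonormal vectors in $\mathbb R^{m'}$, with $m'>n$. Set

$$\alpha=\frac1{4\sqrt n},\qquad\theta=\frac\alpha{4n},\qquad\rho=\frac\theta8,\qquad\psi(u)=\tfrac12\max\{\|u\|-2,\,0\}.$$

Define

$$p_1(u)=\alpha w_1^Tu+\psi(u)-\theta,\qquad p_i(u)=w_i^Tu-i\theta\quad(2\le i\le n),\qquad\phi_t=M_\rho\Big(\max_{i\le t}p_i\Big).$$

The small slope in $p_1$ will be used in Section 4.4. For $1\le t\le n$, a point $x$ is called *$t$-blind* if $|w_i^Tx|\le\theta\|x\|/32$ for all $i\ge t$.

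**Lemma 4.4 (Chain Lemma).**

(a) *$\phi_n$ is convex, $1$-Lipschitz, and $128n^{3/2}$-smooth, and it has a minimizer of norm at most $4$.*

(b) *If $x$ is $t$-blind, then $\nabla\phi_n(x)=\nabla\phi_t(x)$ and $\phi_n(x)-\min\phi_n\ge1/(8\sqrt n)$.*

(c) *Let the frame $(w_i)$ be uniformly random. Let $x$ depend only on $w_1,\dots,w_{t-1}$ and on randomness independent of the frame. Then $x$ fails to be $t$-blind with probability at most $1024n/(\theta^2(m'-n))$.*

*Proof.* (a) Each $p_i$ is convex and $1$-Lipschitz, and $1/\rho=128n^{3/2}$. At $u=-w_1-\alpha\sum_{i\ge2}w_i$, every $p_i$ is at most $-\alpha$. On the other hand,

$$p_1(u)\ge\|u\|/4-1-\theta. \tag{8}$$

So $\max_ip_i$ has a minimum of at most $-\alpha$, attained at a point of norm at most $4$. Lemma 2.2(a) completes the proof.

(b) Let $\|u-x\|\le\rho$. If $\|x\|\le8$, then $|w_i^Tu|\le\theta/2$ for $i\ge t$. For $i>t$, this gives

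$$p_i(u)\le\theta/2-i\theta\le-\theta/2-t\theta\le p_t(u).$$

If $\|x\|>8$, then (8) and $\theta\le1/16$ give $p_1(u)\ge\|x\|/10$, whereas $p_i(u)\le\theta\|x\|/32$ for $i>t$. In both cases, Lemma 2.2(b) shows that the gradients agree.

Moreover, $p_n(x)\ge-\theta/4-n\theta$ in the first case, and $p_1(x)>0$ in the second. Hence

$$\phi_n(x)\ge-\theta/4-n\theta-\rho/2\ge-2n\theta=-\alpha/2,$$

and the gap is at least $\alpha/2$.

(c) Given $w_1,\dots,w_{t-1}$, each $w_i$ with $i\ge t$ is uniform on the unit sphere of a subspace of dimension greater than $m'-n$. The conditional mean of $(w_i^Tx)^2$ is thus at most $\|x\|^2/(m'-n)$. Markov's inequality and a union bound give the claim. □

**Lemma 4.5 (Hidden Blocks).** *Let $G_0,\dots,G_J\ge0$, and put*

$$\sigma^2=\sum_{\ell=0}^J2^{-\ell}G_\ell^2,\qquad d_\ell^2=G_0^2+\dots+G_\ell^2.$$

*Suppose that $0<\sigma\le LR/(512\cdot4^J)$ and that $m$ is large enough in terms of $J$. For every method, there are $F\in\mathcal C$ and an oracle such that, with probability at least $1/2$, the gap of the output is at least*

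$$\frac R{32\sigma}\sum_{\ell\in U}2^{-\ell}G_\ell^2. \tag{9}$$

*Here $U$ is the set of indices $\ell$ for which the run makes fewer than $2^\ell$ calls with tolerance below $d_\ell$.*

*Proof.* Take $J+1$ blocks of $m'=\lfloor m/(J+1)\rfloor$ coordinates. On block $\ell$, let $\phi^{(\ell)}$ be the function $\phi_n$ with $n=2^\ell$ and an independent random frame. Omitting the terms with $G_\ell=0$, set

$$F(z)=\sum_\ell G_\ell r_\ell\,\phi^{(\ell)}\big(z^{(\ell)}/r_\ell\big),\qquad r_\ell=\frac{R\,G_\ell}{4\sigma\,2^{\ell/2}}.$$

By Lemma 4.4(a), term $\ell$ is $G_\ell$-Lipschitz and has smoothness constant $512\cdot4^\ell\sigma/R\le L$. Also, $\sum_\ell(4r_\ell)^2=R^2$. Thus $F\in\mathcal C$.

For a call with tolerance $\delta$, the oracle returns $\nabla F(z)$ with every block satisfying $d_\ell\le\delta$ replaced by zero. These blocks form an initial segment, so (1) holds.

Fix a block $\ell$ with $G_\ell>0$, and say that a call is *visible* if its tolerance is below $d_\ell$. Consider an auxiliary run in which block $\ell$ of the $t$-th visible call is answered using $\phi_t$ in place of $\phi_n$, for $t\le n=2^\ell$. Let $x_t$ be block $\ell$ of the point of that call. If the run ends after exactly $t-1$ visible calls, let $x_t$ be block $\ell$ of the output. If neither exists, let $x_t=0$.

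The point $x_t$ depends on this frame only through $w_1,\dots,w_{t-1}$. By Lemma 4.4(c), for large $m$, the event that every $x_t$ is $t$-blind has probability at least $1-1/(2J+2)$. Blindness is invariant under scaling. On this event, Lemma 4.4(b) shows by induction that the auxiliary and true runs coincide up to the $n$-th visible call. If $\ell\in U$, they have the same output, and block $\ell$ contributes at least

$$\frac{G_\ell r_\ell}{8\cdot2^{\ell/2}}=\frac R{32\sigma}2^{-\ell}G_\ell^2$$

to its gap. A union bound over $\ell$ gives (9) with probability at least $1/2$. By averaging, the same holds for some fixed choice of frames. □

**Theorem 4.6 (Matching Lower Bound).** *Let a tolerance list have $E>0$. If $m$ is large enough in terms of the list, $L$, and $R$, then no method that respects the list has accuracy $\epsilon<2^{-17}E$.*

*Proof.* Put $\Sigma_J=\sum_{\ell\le J}2^{-\ell}\delta_{2^\ell}^2$. Let $J$ be the least index with $\sqrt{\Sigma_J}\ge LR/4^J$. It exists because $E>0$ implies that some tolerance is positive. Then

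$$E\le8LR^2/4^J. \tag{10}$$

For $J=0$, this follows from $E_0=LR^2$. For $J\ge1$, (2) gives $Q_{2^{J-1}}\le\sqrt{\Sigma_{J-1}}<LR/4^{J-1}$, and (10) follows from $E\le E_{2^{J-1}}$.

If $\delta_{2^J}=\infty$, replace it below by a sufficiently large finite number. Set $G_0=a\delta_1$ and $G_\ell^2=a^2(\delta_{2^\ell}^2-\delta_{2^{\ell-1}}^2)$ for $1\le\ell\le J$. Then $d_\ell=a\delta_{2^\ell}$ and $\sigma^2\ge a^2\Sigma_J/2$. Hence some $a\in(0,1]$ gives $\sigma=LR/(512\cdot4^J)$.

A method that respects the list makes fewer than $2^\ell$ calls with tolerance below $d_\ell$, so $U=\{0,\dots,J\}$. By (9) and (10), its gap is at least $R\sigma/32\ge2^{-17}E$ with probability at least $1/2$. □

### 4.4. Lower Bound for Non-Increasing Tolerances

It is common to start with coarse gradients and to refine them as the iteration proceeds. In the worst case, the coarse phase of such a method gives no information.

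**Theorem 4.7 (Non-Increasing Tolerances).** *Let $\kappa\ge2^{15}$. Suppose that a method has accuracy $\epsilon$ and that, in every run, its tolerances are non-increasing in time and at most $N$ of them are below $LR$. If $m$ is large enough in terms of $N$ and $\kappa$, then some run makes at least $2^{-9}\sqrt\kappa$ calls with tolerance below $32\epsilon/R$.*

*Proof.* Set

$$\sigma=64\epsilon/R,\qquad n=\big\lfloor\sqrt{\kappa/2^{15}}\big\rfloor\ge2^{-9}\sqrt\kappa,\qquad G=\sqrt n\,\sigma,\qquad r=R/4.$$

Let $F(z)=Gr\,\phi_n(z/r)$, with a random frame in $\mathbb R^m$. By Lemma 4.4(a), $F\in\mathcal C$ and $\|\nabla F\|\le G\le LR$. The oracle distinguishes three kinds of calls.

- A *coarse* call, with $\delta\ge LR$, receives zero.
- An *intermediate* call, with $\sigma/2\le\delta<LR$, receives $G\nabla M_\rho\psi(z/r)$ if this vector satisfies (1), and $\nabla F(z)$ otherwise.
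- A *fine* call, with $\delta<\sigma/2$, receives $\nabla F(z)$.

An intermediate call at a $1$-blind point receives the first of its two possible answers. Indeed, $\nabla F(z)=G\nabla\phi_1(z/r)$ there, and Lemma 2.2(c) bounds the error by $2G\alpha=\sigma/2$.

In an auxiliary run, always give that answer to intermediate calls, and answer the $t$-th fine call with $G\nabla\phi_t(z/r)$. Halt at the $n$-th fine call, or as soon as a request violates the hypotheses on the tolerances. The answered intermediate calls precede all fine calls, so their points do not depend on the frame. The $t$-th fine point, or the output if it follows exactly $t-1$ fine calls, depends on the frame only through $w_1,\dots,w_{t-1}$.

Apply Lemma 4.4(c) to these at most $N+n$ points. For large $m$, with probability at least $1/2$, the intermediate points are $1$-blind and the others are $t$-blind for their respective $t$. The auxiliary run then agrees with the true run until it halts. Hence the true run either makes $n$ fine calls or has gap at least $Gr/(8\sqrt n)=2\epsilon$. The second outcome has probability at most $1/4$, so the first occurs. □

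### 4.5. Lower Bound for Deterministic Methods

The last result shows that the deterministic savings rely on smoothness.

**Theorem 4.8 (Role of Smoothness).** *Let $n,q\ge1$ be integers with $\kappa\ge640\,n\,3^q$ and $m\ge2n+q+2$. Put $\delta=10\epsilon/R$ and $G=2\sqrt n\,\delta$. Suppose that a deterministic method has accuracy $\epsilon$ on the $G$-Lipschitz members of $\mathcal C$. Then some run makes more than $n$ calls with tolerance below $\delta$, or more than $q$ calls with tolerance below $G$.*

*Proof.* Let $u_1,\dots,u_{2n}$ be orthonormal vectors with mean $\bar u$. Put $a_i=\sqrt n\,\delta(u_i-\bar u)$, so that $\sum_ia_i=0$. Maintain $2n$ intervals of equal length, initially all $[0,\delta R/8]$, with left endpoints $l_i$.

Answer zero to calls with tolerance at least $G$. For any other call, at a point $z$, select an index $i$ that maximizes $a_i^Tz+l_i$ and answer $a_i$. Then replace interval $i$ by its upper third, and all other intervals by their lower thirds. Continue for as long as the method has neither produced an output nor requested a call exceeding one of the two counts.

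Choose offsets $o_i$ in the final intervals. Let $P$ be a set of $n$ indices containing all those selected by calls with tolerance below $\delta$. Let $w$ be a unit vector orthogonal to the $u_i$, to the points of the answered calls with tolerance below $G$, and to the output, if there is one. Define

$$p(z)=\max\Big\{-\frac{\delta R}8,\ \max_{i\in P}\big(a_i^Tz+o_i\big),\ \max_{i\notin P}\big((a_i+\delta w)^Tz+o_i\big)\Big\},\qquad F=M_{1/L}\,p.$$

Both functions are $G$-Lipschitz. The point

$$-\frac R2w+\frac R{4\sqrt n}\Big(\sum_{i\notin P}u_i-\sum_{i\in P}u_i\Big)$$

has norm less than $R$, and piece $i$ equals $-\delta R/4+o_i\le-\delta R/8$ there. Thus $F\in\mathcal C$ and $\min F=-\delta R/8$.

At each answered call with tolerance below $G$, the selected piece is non-negative. It exceeds every other piece by at least $3^{-q}\delta R/8$, which is at least $2G^2/L$ by the assumption on $\kappa$. It therefore equals $p$ on the ball of radius $G/L$ around that point. By Lemma 2.2(b), the gradient of $F$ there is $a_i$ if $i\in P$, and $a_i+\delta w$ otherwise. Hence all answers satisfy (1).

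The run is thus a valid run on $F$, and it cannot continue forever. If it ended with an output $\hat z$, then $p(\hat z)\ge\max_ia_i^T\hat z\ge0$. The gap would be at least

$$\frac{\delta R}8-\frac{G^2}{2L}\ge\delta R\Big(\frac18-\frac1{96}\Big)>\epsilon,$$

a contradiction. So one of the two counts is exceeded. □

Suppose that only a Lipschitz constant $G\ge20\epsilon/R$ of the objective is given, with no bound on $L$. Then $q$ can be taken arbitrarily large. A deterministic method whose number of calls is bounded independently of $m$ must therefore make $\Omega((GR/\epsilon)^2)$ calls with tolerance below $10\epsilon/R$. This is the order of the total number of calls of the subgradient method, so coarser gradients save at most a constant factor.

## 5. Optimal Computational Cost

Power-law prices arise from discretization. If a mesh of width $h$ in $d$ space dimensions costs $h^{-d}$ and gives a gradient error of order $h^p$, then $\gamma=d/p$.

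Let $W_{\rm ran}$ be the infimum of the numbers $W$ such that, in every dimension, some method has accuracy $\epsilon$ and work at most $W$ in every run. Define $W_{\rm det}$ in the same way for deterministic methods, and $W_{\rm mon}$ for methods with non-increasing tolerances. In all three cases, the tolerances may be chosen adaptively, and only oracle calls are charged. Let $W_0=(R/\epsilon)^\gamma$ be the price of one gradient with tolerance $\epsilon/R$.

**Theorem 5.1 (Optimal Work).** *Fix $\gamma>0$. For all sufficiently large $\kappa$, the following bounds hold, with constants depending only on $\gamma$.*

(a) *For randomized methods,*

$$W_{\rm ran}\asymp\begin{cases}W_0\,\kappa^{(2-\gamma)/4},&\gamma<2,\\ W_0\log^2\kappa,&\gamma=2,\\ W_0,&\gamma>2.\end{cases}$$

(b) *$W_{\rm ran}\le W_{\rm det}\le W_0\Phi_\gamma(\kappa)$. In particular, $W_{\rm det}\le(\log\kappa)^CW_{\rm ran}$ for $\gamma\ne2$. For $\gamma>2$, a power of the logarithm is necessary: $W_{\rm det}\ge c\,W_0(\log\kappa)^{2/(2+\gamma)}$.*

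(c) *$W_{\rm mon}\asymp W_0\sqrt\kappa$.*

*Proof.* (a) Let $C_2$ be the constant of Theorem 4.1. Set

$$n=\big\lceil\sqrt{2C_2\kappa}\big\rceil,\qquad Z=\sum_{j=1}^nj^{-2\gamma/(2+\gamma)},\qquad\delta_j=\frac{\epsilon\,j^{2/(2+\gamma)}}{2C_2R\sqrt Z}\quad(j\le n),$$

and $\delta_j=\infty$ for $j>n$. Then $C_2E_n\le\epsilon$. The work is at most $\sum_{j\le n}\delta_j^{-\gamma}=(2C_2)^\gamma W_0Z^{1+\gamma/2}$, which has the stated order in each case.

For the lower bounds, use Lemma 4.5 with $\sigma=64\epsilon/R$. This is permitted whenever $2^{15}4^J\le\kappa$. Let $J_*$ be the largest such $J$. If a method has accuracy $\epsilon$, then with probability at least $1/4$ the quantity (9) is at most $\epsilon$.

For $\gamma\ne2$, take $G_J=2^{J/2}\sigma$ and all other $G_\ell=0$. If $J\in U$, then (9) equals $2\epsilon$. So some run has $J\notin U$, and its work is at least $2^{J(1-\gamma/2)}\sigma^{-\gamma}$. Take $J=J_*$ if $\gamma<2$, and $J=0$ if $\gamma>2$.

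For $\gamma=2$, take $J=J_*$ and $G_\ell^2=2^\ell\sigma^2/(J+1)$. Then (9) equals $2\epsilon|U|/(J+1)$, so in some run at least half of the indices lie outside $U$. Sort the calls of this run by tolerance. For each $\ell\notin U$, the calls with ranks in $(2^{\ell-1},2^\ell]$ cost at least $2^{\ell-1}d_\ell^{-2}\ge(J+1)/(4\sigma^2)$. The total is at least $(J+1)^2/(8\sigma^2)$.

(b) The upper bound is Theorem 4.2(b). For the last claim, use Theorem 4.8 with $q=\lfloor\frac12\log_3\kappa\rfloor$ and $n=\lceil q^{2/(2+\gamma)}\rceil$. Some run has work at least

$$(10\epsilon/R)^{-\gamma}\min\big\{n,\ q(2\sqrt n)^{-\gamma}\big\}\ge c\,W_0\,q^{2/(2+\gamma)}.$$

(c) A run with work at most $W$ makes at most $W(LR)^\gamma$ calls with tolerance below $LR$. Theorem 4.7 therefore gives the lower bound. For the upper bound, run (3) and (6) from the origin with $D=R$, $\lambda=2L$, $T=\lceil6\sqrt\kappa\rceil$, and the constant tolerance $\delta=\epsilon/(4R)$. By (5), the gap is at most $8LR^2/T^2+3T\delta^2/(4L)+2R\delta$, which is at most $\epsilon$ for large $\kappa$. □

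For fixed $L$ and $R$, the work is $\epsilon^{-a+o(1)}$, with the following exponents $a$.

| Price exponent $\gamma$ | Non-increasing tolerances | Optimal, attained by the MIGM |
|---|---|---|
| $1$ | $3/2$ | $5/4$ |
| $3/2$ | $2$ | $13/8$ |
| $2$ | $5/2$ | $2$ |
| $3$ | $7/2$ | $3$ |

For $\gamma>2$, the whole deterministic optimization costs only a polylogarithmic multiple of one gradient with tolerance $\epsilon/R$.

The order of the tolerances also matters when their values are fixed. Consider $N$ calls with $\delta_j=LR\sqrt j/N^2$, so that half of the tolerances are of order $LRN^{-3/2}$. By Theorem 4.3, a deterministic method reaches the gap $LR^2N^{-2+o(1)}$, nearly the optimal rate for exact gradients. If the same tolerances are used from coarse to fine, Theorem 4.7 forces $\kappa^{1/4}/N^2\le C/\kappa$ in high dimension. The guaranteed gap is then at least $cLR^2N^{-8/5}$.

## 6. Conclusions and Future Research

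For smooth convex functions in high dimension, this study determines up to absolute constants the accuracy that a randomized method can obtain from any collection of gradient tolerances, spent in an order of its choice. A deterministic multilevel method comes within a subpolynomial factor of this accuracy. Under power-law prices, it attains the optimal work exponent, which no method with non-increasing tolerances can attain.

The exact loss caused by determinism is not settled. It is shown to be a power of $\log\kappa$ for $\gamma>2$, whereas for $\gamma\le2$ only upper bounds on this loss are proved. The lower bounds do not cover small dimensions or oracles that also return function values. Tolerances prescribed in an arbitrary order, and versions of the MIGM that do not need $L$ and $R$, also remain to be studied. The constants were not optimized, and no numerical experiment was performed.
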